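# On Partial Interventions in Multi-Cause Causal Inference: Exact Conditions, Sharp Rates, and a Square-Root Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

D'Amour (2019a) proved that when $m$ causes share an unobserved confounder, their joint effect is either unconfounded or not nonparametrically identified, even if the factor model is known. We extend this theorem to interventions on any $k$ of the causes and make it quantitative. First, we give a necessary and sufficient condition for identification. Second, we show that for a typical set of $k$ causes, the worst-case width of the ignorance region has exact order $\min\{1,\sqrt{k(k+H)/(\varepsilon m)}\}$. Here $H$ bounds the mutual information between the confounder and the causes, and $\varepsilon$ is a positivity constant for single causes. Third, we show that in every smooth, non-degenerate factor model, the region shrinks to a point if $k\ll\sqrt m$ and fills the unit interval if $k\gg\sqrt m$. The outcome model is unrestricted throughout.

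## 1 INTRODUCTION

When many causes share one unobserved confounder, their dependence carries information about it. Wang and Blei (2019) proposed using this information for adjustment. Theorem 1 of D'Amour (2019a) limits that proposal. Even if the joint law of the confounder and the causes is known, the effect of setting all the causes is not identified, unless it coincides with the observed association.

That theorem does not say whether its exceptional case is identified, or how large the resulting ambiguity is. Nor does it cover interventions on only some causes, where the untouched causes continue to measure the confounder. Positive results for this last case assume that the confounder is recovered exactly, or keep the number of intervened causes fixed.

We ask how many of the $m$ causes can be set at once before the impossibility takes hold. Our main result, Theorem 2, is that the worst-case width of the set of compatible causal conclusions, averaged over sets of $k$ causes, has order

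$$
\omega=\min\left\{1,\sqrt{\frac{k(k+H)}{\varepsilon m}}\right\}. \tag{1}
$$

The upper and lower bounds match in all four parameters. The worst-case ambiguity therefore vanishes exactly when $k$ is small compared with both $\sqrt{\varepsilon m}$ and $\varepsilon m/H$. The upper bound is attained by a formula that does not use the factor model.

Two further results accompany it. Theorem 1 replaces the original dichotomy by an exact criterion. Theorem 3 shows that the $\sqrt m$ threshold holds in every smooth, non-degenerate model, including the logistic factor model. In these models, intervening on a vanishing fraction of the causes can already leave the data with nothing to say about the effect.

## 2 RELATED WORK

The closest results concern subsets of causes. Theorem 7 of Wang and Blei (2019) identifies their effect under exact recovery of the confounder, and D'Amour (2019b) observed that it amounts to adjusting for the remaining causes. Grimmer et al. (2023) show that such naive adjustment becomes unbiased as $m\to\infty$, for finitely many causes with constant additive effects and a recoverable confounder. Adams and Hansen (2024) treat one cause at a time and give finite-$m$ bounds for finite mixtures. Zheng et al. (2021) bound the bias under a Gaussian copula. Theorem 2 needs no recovery condition, outcome model or copula, and it allows $k$ to grow. To our knowledge, the rate (1) and the threshold are new.

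Another line of work restores point identification through auxiliary variables, null causes or structured outcome models (Kong et al., 2022; Miao et al., 2023; Saha et al., 2026). We make none of those assumptions.

With the factor model known, the problem is one of coupling fixed margins, for which Cross and Manski (2002) and Fan et al. (2014) give sharp bounds. Section 5 is an elementary argument in that tradition, and total variation bounds on bias also appear in Assaad et al. (2021). Our main contribution is to determine the size of the region under the multi-cause structure.

Several proof ideas have antecedents. The information that one cause adds to the others was used by Ranganath and Perotte (2018), and bounding a sum of such increments is familiar from Montanari (2008). Proposition 2 is a second-moment calculation of the kind used in sparse detection (Ingster, 1997). The last step of Proposition 3 resembles the tensorization of channel comparisons (Polyanskiy and Wu, 2017). Proposition 4 is related to lower bounds on the distance between product measures (Kontorovich, 2025). Proposition 6 adapts the integration by parts behind the van Trees inequality (Gill and Levit, 1995).

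## 3 NOTATION AND PRELIMINARIES

Let $A=(A_1,\dots,A_m)$ be the causes, $U$ the confounder, and $Y$ a real outcome with at least two possible values. All spaces are standard Borel. Given $U=u$, the cause $A_j$ has density $p_j(\cdot\mid u)$ with respect to a $\sigma$-finite measure $\lambda_j$. For $S\subseteq\{1,\dots,m\}$, we write $A_S$ and $A_{-S}$ for the causes inside and outside $S$.

We write TV for total variation distance, with values in $[0,1]$, KL for relative entropy, and $I$ for mutual information. Logarithms are natural. We use the chain rule, data processing, the inequalities $2\,\mathrm{TV}^2\le\mathrm{KL}\le\chi^2$, and the following two facts.

First, if $V$ is independent of $(W,W')$ given $U$, then

$$
I(U;V\mid W,W')\le I(U,W';V\mid W)=I(U;V\mid W). \tag{2}
$$

Second, for any random variables $U,V,W$ and any probability kernel $\pi$,

$$
E\,\mathrm{KL}\big(P(U\mid V,W)\,\|\,\pi_W\big)=I(U;V\mid W)+E\,\mathrm{KL}\big(P(U\mid W)\,\|\,\pi_W\big). \tag{3}
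$$

## 4 UNOBSERVED CONFOUNDING AND PARTIAL INTERVENTIONS

We work with the causal graph of D'Amour (2019a).

**Assumption 1.** The only arrows are $U\to A_j$, $U\to Y$ and $A_j\to Y$. In particular, the causes are independent given $U$. The law $P(U,A)$ is known, and the outcome model $K(\cdot\mid u,x)=P(Y\in\cdot\mid U=u,A=x)$ is unrestricted.

Setting the causes in $S$ to $a_S$ leaves $Z=A_{-S}$ untouched and produces the cause vector $X=(a_S,Z)$. For $x=(a_S,z)$, Bayes' rule defines

$$
\rho_z=P(U\mid A_{-S}=z),\qquad \pi_x=P(U\mid A=x),\qquad F_x=P(Y\mid A=x).
$$

We consider interventions for which the density of $A$ at $X$ is almost surely positive and finite, so that these are defined. When $S$ contains every cause, $\rho_z=P(U)$.

An outcome model is *compatible* with the data if $\int K(\cdot\mid u,x)\,\pi_x(du)=F_x$ wherever $\pi_x$ is defined. It implies the intervention distribution

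$$
P(Y\in\cdot\mid do(a_S))=E\int K(\cdot\mid u,X)\,\rho_Z(du). \tag{4}
$$

The *ignorance region* is the set of laws (4) given by compatible models. The effect is *identified* if this set has one element. The region always contains the adjusted distribution

$$
F^{\mathrm{adj}}=E\,F_{(a_S,A_{-S})},
$$

because $K(\cdot\mid u,x)=F_x$ is compatible. This distribution depends only on the observed law of $(A,Y)$.

The data integrate $K$ against $\pi_x$, whereas (4) integrates it against $\rho_z$. We measure the discrepancy by

$$
\Delta_z=\mathrm{TV}(\rho_z,\pi_{(a_S,z)}),\qquad \Delta(S,a)=E\,\Delta_Z .
$$

Earlier results suggest two claims, although they assert neither.

**Claim 1.** *If the true intervention distribution equals $F^{\mathrm{adj}}$, then it is identified.*

**Claim 2.** *If positivity holds, $|S|/m\to0$, and $U$ can be consistently estimated from $A_{-S}$, then the ignorance region shrinks to a point.*

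Sections 5 and 7 refute these claims. Section 6 gives the condition that does make the region shrink.

## 5 ABSENCE OF BIAS IS INSUFFICIENT

### 5.1 An Exact Condition for Identification

**Theorem 1.** *Under Assumption 1, $P(Y\mid do(a_S))$ is identified if and only if, for almost every $z$ and $x=(a_S,z)$, one of the following holds:*

1. *$\pi_x=\rho_z$;*
2. *$F_x$ is a point mass and $\rho_z\ll\pi_x$.*

*When it is identified, it equals $F^{\mathrm{adj}}$.*

For $S=\{1,\dots,m\}$, the last sentence is Theorem 1 of D'Amour (2019a). The criterion adds that, whenever $P(Y\mid A=a)$ is non-degenerate, identification holds exactly when $P(U\mid A=a)=P(U)$. It therefore typically fails even if $Y$ does not depend on $U$, so Claim 1 is false.

### 5.2 Width of the Ignorance Region

Fix a set $D$ of outcome values. Let $w(S,a)$ be the difference between the supremum and the infimum of $P(Y\in D\mid do(a_S))$ over the ignorance region. For lower bounds, we often require the observed outcome to be noisy, meaning that for some $\tau>0$,

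$$
\tau\le F_x(D)\le1-\tau\quad\text{for all }x. \tag{5}
$$

**Proposition 1.** *Write $q_z=F_{(a_S,z)}(D)$.*

*(a) Every law in the ignorance region is within total variation $\Delta$ of $F^{\mathrm{adj}}$. Hence $w\le2\Delta$.*

*(b) We have $w\ge2E[\min(q_Z,1-q_Z)\Delta_Z]$. Hence (5) implies $w\ge2\tau\Delta$.*

*(c) Under (5), $w\ge1-2(1-\Delta)/\tau$.*

*Proof.* Part (a) holds because a probability kernel cannot increase total variation.

For the other parts, choose sets $W_z$, jointly measurable in $(u,z)$, with $\rho_z(W_z)-\pi_x(W_z)=\Delta_z$. If $0<q_z<1$, any measurable function $h$ with values in $[0,1]$ and $\int h\,d\pi_x=q_z$ gives a compatible model

$$
K(\cdot\mid u,x)=h(u)F_x(\cdot\mid D)+(1-h(u))F_x(\cdot\mid D^c),
$$

for which $K(D\mid u,x)=h(u)$. At all other $x$, take $K=F_x$.

For (b), use the two functions

$$
h=q_z\pm\min(q_z,1-q_z)\big(1_{W_z}-\pi_x(W_z)\big).
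$$

Their integrals against $\rho_z$ differ by $2\min(q_z,1-q_z)\Delta_z$.

For (c), suppose first that $1-\Delta_z\le\tau$. Then $\pi_x(W_z)\le1-\Delta_z\le q_z$. We can therefore take $h=1$ on $W_z$ and a suitable constant elsewhere, which gives $\int h\,d\rho_z\ge\Delta_z$. If $1-\Delta_z>\tau$, take $h=q_z$. In both cases,

$$
\int h\,d\rho_z\ge1-(1-\Delta_z)/\tau .
$$

Averaging shows that the supremum is at least $1-(1-\Delta)/\tau$. The same argument for $D^c$ shows that the infimum is at most $(1-\Delta)/\tau$. ∎

### 5.3 Proof of Theorem 1

*Proof.* Let $K$ be compatible. Under condition 1, $\int K\,d\rho_z=F_x$. Under condition 2, $K(\cdot\mid u,x)=F_x$ for $\pi_x$-almost every $u$, and hence for $\rho_z$-almost every $u$. So if one of the conditions holds almost everywhere, (4) equals $F^{\mathrm{adj}}$.

Conversely, suppose both fail with positive probability. Then at least one of two cases has positive probability.

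In the first, $\Delta_z>0$ and $F_x$ is not a point mass. For some rational $y$, the set $D=(-\infty,y]$ then has $0<q_z<1$ and $\Delta_z>0$ with positive probability. Proposition 1(b) gives $w>0$.

In the second, $\rho_z$ has a nonzero part singular to $\pi_x$. On a $\pi_x$-null set carrying that part, set $K$ equal to either of two distinct point masses. Both choices are compatible, and they give different laws (4). ∎

This proof uses only the kernels $\rho$, $\pi$ and $F$. It therefore applies to any fixed versions of them when densities do not exist, including the case in which infinitely many causes determine $U$.

## 6 MANY CAUSES ARE SUFFICIENT FOR SMALL INTERVENTIONS

### 6.1 The Sharp Rate

To treat discrete and continuous causes together, let the intervention values $a_j$ be drawn independently from densities $\nu_j$ with respect to $\lambda_j$.

**Assumption 2.** For some $\varepsilon>0$, we have $p_j(t\mid u)\ge\varepsilon\nu_j(t)$ for all $j$, $t$ and $u$.

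For discrete causes, $\nu_j$ may be a point mass. Then $a$ is a fixed vector, and the assumption reads $P(A_j=a_j\mid U)\ge\varepsilon$. The joint propensity of $k$ causes may still be as small as $\varepsilon^k$.

Let $S$ be uniform among the subsets of size $k$, with $S$, $a$ and $(U,A)$ independent. Put $\bar\Delta=E\,\Delta(S,a)$.

**Theorem 2.** *Let $1\le k\le m$.*

*(a) Under Assumptions 1 and 2,*

$$
\bar\Delta\le\sqrt{\frac{k\,\big(k+2I(U;A)\big)}{\varepsilon m}} .
$$

*(b) Let $m\ge3$, $0<\varepsilon\le1/4$ and $H\ge1$, and define $\omega$ by (1). There is a model with binary causes and $a=(1,\dots,1)$ that satisfies both assumptions, has $I(U;A)\le H$, and has $\Delta(S,a)\ge\omega/20000$ for every $S$ of size $k$.*

*Consequently, for the parameters in (b), the largest average width among models with $I(U;A)\le H$ that satisfy both assumptions and (5) lies between $10^{-4}\tau\omega$ and $3\omega$.*

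Part (a) places no condition on the dimension or form of $U$. For example, it applies to any confounder with $N$ states, since then $I(U;A)\le\log N$.

### 6.2 Example and Setup

A Gaussian calculation illustrates the scale. Let $U\sim N(0,1)$, $A_j\mid U\sim N(U,1)$ and $a=0$. With $M=\sum_{j\notin S}z_j/(m-k+1)$,

$$
\rho_z=N\Big(M,\frac1{m-k+1}\Big),\qquad \pi_x=N\Big(M-\frac{kM}{m+1},\frac1{m+1}\Big).
$$

Treating the $k$ imposed values as evidence shifts the posterior by order $k/m$. For $k\le m/2$, its standard deviation has order $1/\sqrt m$. These scales meet at $k\approx\sqrt m$.

A general model has no such posterior formula. We instead consider an observer who sees $X$ but is not told $S$. We show that this observer can barely detect the intervention, and loses little information about $U$.

Let $b=\lfloor m/k\rfloor$, so that $b\ge m/(2k)$. Fix disjoint blocks $B_1,\dots,B_k$ of $b$ causes each, and let $B_0$ contain the rest. In the next two subsections, $S=\{J_1,\dots,J_k\}$, where the $J_l$ are independent and uniform on $B_l$. Given $U$, the blocks of $X$ are independent.

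Note that $P(U\mid S,X)=\rho_Z$. The law $P(U\mid X)$ averages this over the unknown $S$, and in general it differs from $\pi_X$.

### 6.3 Detecting a Hidden Intervention

**Proposition 2.** *Under Assumptions 1 and 2, $\mathrm{KL}(P_{U,X}\,\|\,P_{U,A})\le k/(\varepsilon b)$.*

*Proof.* Fix $u$ and a block $B=B_l$ with $l\ge1$. Given $U=u$, the density of $X_B$ relative to the law of $A_B$ is

$$
\frac1b\sum_{j\in B}\frac{\nu_j(x_j)}{p_j(x_j\mid u)} .
$$

Under the latter law, the summands are independent, have mean one, and lie in $[0,1/\varepsilon]$. Their average has variance at most $1/(\varepsilon b)$. This variance is the $\chi^2$ divergence, which bounds the relative entropy. Sum over the $k$ blocks and average over $u$. ∎

### 6.4 Information Retained After a Hidden Intervention

**Proposition 3.** *Under Assumptions 1 and 2, if $I(U;A)<\infty$, then*

$$
I(U;X)\ge\Big(1-\frac2{\varepsilon b}\Big)I(U;A).
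$$

*Proof.* **One cause.** Give $U$ an arbitrary law $\rho$. Let $\rho^t$ be its posterior after observing $A_j=t$, and put $\bar p(t)=E_\rho\,p_j(t\mid U)$. We first show that

$$
\int\mathrm{KL}(\rho\,\|\,\rho^t)\,\nu_j(t)\,\lambda_j(dt)\le\varepsilon^{-1}I_\rho(U;A_j). \tag{6}
$$

Fix $t$ with $c=\varepsilon\nu_j(t)>0$ and $\bar p(t)<\infty$. Abbreviate $p=p_j(t\mid U)$, so that $p\ge c$. The function $s\mapsto s\log s+c\log s$ is convex on $[c,\infty)$, because its second derivative is $1/s-c/s^2$. Jensen's inequality gives

$$
c\,\big(\log\bar p-E_\rho\log p\big)\le E_\rho[p\log p]-\bar p\log\bar p .
$$

The left side is $c\,\mathrm{KL}(\rho\|\rho^t)$. The right side is nonnegative whether or not $\nu_j(t)>0$, and it integrates to $I_\rho(U;A_j)$. This proves (6).

**One block.** Let $B$ be a block with chosen index $J$. Give $U$ any law for which $I(U;A_B)<\infty$, and put $i_j=I(U;A_j\mid A_{B\setminus j})$. By (2), each $i_j$ is at most the corresponding term in the chain rule for $I(U;A_B)$. Thus

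$$
\sum_{j\in B}i_j\le I(U;A_B).
$$

Since $J$ and the imposed value are independent of $(U,A_B)$,

$$
I(U;J,X_B)=\frac1b\sum_{j\in B}I(U;A_{B\setminus j})=I(U;A_B)-\frac1b\sum_{j\in B}i_j .
$$

Let $\pi^B_x=P(U\mid A_B=x)$. Apply (3), and then (6) with $\rho=P(U\mid A_{B\setminus j})$, to obtain

$$
I(U;J\mid X_B)\le E\,\mathrm{KL}\big(P(U\mid J,X_B)\,\|\,\pi^B_{X_B}\big)\le\frac1{\varepsilon b}\sum_{j\in B}i_j .
$$

Subtracting the last display from the one before, and using $\varepsilon\le1$, gives

$$
I(U;X_B)\ge\Big(1-\frac2{\varepsilon b}\Big)I(U;A_B). \tag{7}
$$

This also holds for $B_0$, which is left unchanged.

**All blocks.** Let the subscript $<l$ denote the blocks before $B_l$. The chain rule and (2) give

$$
\begin{aligned}
I(U;X)&=\sum_{l=0}^kI(U;X_{B_l}\mid X_{<l})\\
&\ge\sum_{l=0}^kI(U;X_{B_l}\mid X_{<l},A_{<l})=\sum_{l=0}^kI(U;X_{B_l}\mid A_{<l}).
\end{aligned}
$$

The last equality holds because $X_{<l}$ is generated from $A_{<l}$ by independent randomness. Conditioning on $A_{<l}$ changes the law of $U$ but not the densities $p_j$ for $j\in B_l$. So (7) applies to each term conditionally. The result follows from $\sum_lI(U;A_{B_l}\mid A_{<l})=I(U;A)$. ∎

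### 6.5 A Matching Counterexample

Take the parameters of Theorem 2(b), and set

$$
G=\max\{1,\lfloor\min(H,\varepsilon m)\rfloor\},\qquad \delta^2=\frac1{32}\min\Big\{1,\frac G{\varepsilon m}\Big\}.
$$

Split the causes as evenly as possible into $G$ groups. Each group has between $3$ and $2m/G$ members. Let $U=(U_1,\dots,U_G)$ consist of independent uniform signs, and for $j$ in group $g$ let

$$
A_j\mid U\sim\mathrm{Bern}\big(2\varepsilon(1+\delta U_g)\big).
$$

These probabilities lie in $[\varepsilon,3\varepsilon]$, and $I(U;A)\le G\log2\le H$. There are no single-cause confounders. Each binary factor drives at least three causes, so its factor model is identified up to labels (Allman et al., 2009).

**Proposition 4.** *In this model, with $a=(1,\dots,1)$, every $S$ of size $k$ has $\Delta(S,a)\ge\omega/20000$.*

*Proof.* Let $n_g$ count the members of $S$ in group $g$, and put $V=\sum_gn_g^2$. Then $V\ge\max(k,k^2/G)$. With $\theta=\operatorname{artanh}\delta\ge\delta$, Bayes' rule gives

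$$
\ell(u):=\log\frac{d\pi_X}{d\rho_Z}(u)=\theta\sum_gn_gu_g+c(Z).
$$

Let $U'$ be a copy of $U$ that is conditionally independent given $Z$. Since $|e^s-1|\ge\frac12\min(1,|s|)$,

$$
\Delta=\tfrac12E|e^{\ell(U)}-1|\ge\tfrac14E\min\{1,|\ell(U)|\}\ge\tfrac18E\min\{1,|\ell(U)-\ell(U')|\}. \tag{8}
$$

We next show that $U$ and $U'$ often disagree. For $j$ in group $g$, the $\chi^2$ bound gives

$$
I(U_g;A_j)\le\frac{(2\varepsilon\delta)^2}{2\varepsilon(1-2\varepsilon)}\le4\varepsilon\delta^2 .
$$

Put $M_g=E[U_g\mid Z]$. Pinsker's inequality and (2) give

$$
EM_g^2\le2I(U_g;Z)\le2\cdot\frac{2m}G\cdot4\varepsilon\delta^2\le\frac12 .
$$

Hence $P(U_g\ne U_g')=(1-EM_g^2)/2\ge1/4$.

Let $\Gamma=\{g:U_g\ne U_g'\}$ and $V_\Gamma=\sum_{g\in\Gamma}n_g^2$. Since $V_\Gamma\le V$ and $EV_\Gamma\ge V/4$, we have $P(V_\Gamma\ge V/8)\ge1/8$.

The posterior $\rho_Z$ is a product over groups. Given $(Z,\Gamma)$, the signs $(U_g)_{g\in\Gamma}$ are therefore independent and uniform. The sum $\Sigma=\sum_{g\in\Gamma}n_gU_g$ then has second moment $V_\Gamma$ and fourth moment at most $3V_\Gamma^2$. By the Paley–Zygmund inequality, $\Sigma^2\ge V_\Gamma/2$ with conditional probability at least $1/12$.

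Since $\ell(U)-\ell(U')=2\theta\Sigma$, this difference has absolute value at least $\delta\sqrt V/2$ with probability at least $1/96$. By (8),

$$
\Delta\ge\frac1{768}\min\{1,\delta\sqrt V/2\}.
$$

If $G\ge\varepsilon m$, then $\delta^2V\ge1/32$. Otherwise, using $G\ge\frac12\min(H,\varepsilon m)$,

$$
\delta^2V\ge\frac{k(k+G)}{64\,\varepsilon m}\ge\frac{\omega^2}{128}.
$$

In both cases $\delta\sqrt V/2\ge\omega/23$, and $768\cdot23<20000$. ∎

### 6.6 Proof of Theorem 2

*Proof.* For (a), we may assume $I(U;A)<\infty$. Fix the blocks. By (3),

$$
E\,\mathrm{KL}(\rho_Z\|\pi_X)=I(U;S\mid X)+E\,\mathrm{KL}\big(P(U\mid X)\,\|\,\pi_X\big).
$$

Data processing and Proposition 3 bound the first term:

$$
I(U;S\mid X)=I(U;S,X)-I(U;X)\le I(U;A)-I(U;X)\le\frac{2I(U;A)}{\varepsilon b}.
$$

By the chain rule, the second term is at most $\mathrm{KL}(P_{U,X}\|P_{U,A})$, which Proposition 2 bounds. Therefore

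$$
E\,\mathrm{KL}(\rho_Z\|\pi_X)\le\frac{k+2I(U;A)}{\varepsilon b}\le\frac{2k\,(k+2I(U;A))}{\varepsilon m}.
$$

Now choose the blocks by a uniform random permutation, which makes $S$ a uniform subset of size $k$. Pinsker's and Jensen's inequalities give (a).

Part (b) is Proposition 4. The statement about widths follows from Proposition 1, the bound $w\le1$, and $2\sqrt2<3$. ∎

## 7 CONFOUNDER RECOVERY IS INSUFFICIENT

### 7.1 The Threshold in Smooth Models

Theorem 2(b) describes a worst case. We now show that the same $\sqrt m$ threshold holds model by model. Consider a sequence of models indexed by $m$, each with a fixed intervention vector $a$, and define the mean log propensity

$$
T_m(u)=\frac1m\sum_{j=1}^m\log p_j(a_j\mid u).
$$

**Assumption 3.**

1. $U\in\mathbb R^d$ has a fixed, positive, continuously differentiable density $f$, with $E|U|<\infty$ and $E|\nabla\log f(U)|^2<\infty$.
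2. Each cause takes finitely many values. The functions $u\mapsto\log p_j(t\mid u)$ are twice continuously differentiable, with gradient and Hessian norms at most $C$. Also $p_j(a_j\mid0)\ge e^{-C}$. The constant $C$ does not depend on $j$, $t$ or $m$.
3. $\lim_{t\downarrow0}\limsup_mP(|\nabla T_m(U)|<t)=0$.

**Theorem 3.** *Suppose Assumptions 1 and 3 hold, and that (5) holds with a fixed $\tau$. Let $k=k_m$.*

*(a) If $k/\sqrt m\to0$, then $E\,w(S,a)\to0$.*

*(b) If $\liminf k/\sqrt m>0$, then $\liminf E\,w(S,a)>0$.*

*(c) If $k/\sqrt m\to\infty$, then $E\,w(S,a)\to1$.*

Taking $k=m$ strengthens the original impossibility theorem, in these models, from non-identification to asymptotically complete ignorance. Part (c) shows that this conclusion needs only $k\gg\sqrt m$.

### 7.2 Examples

**A counterexample to Claim 2.** Let $\sigma$ be the logistic function. Take $U\sim N(0,1)$, $A_j\mid U\sim\mathrm{Bern}(\frac14+\frac12\sigma(U))$, $a=(1,\dots,1)$ and $k=\lfloor m^{2/3}\rfloor$. Assumptions 2 and 3 hold, and the mean of the untouched causes yields a consistent estimator of $U$. Yet under (5), the ignorance region tends to $[0,1]$.

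**Logistic factor models.** Let $P(A_j=1\mid U)=\sigma(\alpha_j^\top U+\beta_j)$, with $U$ as in Assumption 3(1). Suppose the coefficients are uniformly bounded and $m^{-1}\sum_j|\alpha_j|^2\ge c>0$. Then Assumption 3 holds for *every* sequence of vectors $a$.

Condition 2 is immediate. For condition 3, choose a coordinate $i$ with $m^{-1}\sum_j\alpha_{ji}^2\ge c/d$. On the cube $[-r,r]^d$,

$$
\partial_i^2T_m(u)=-\frac1m\sum_j\sigma'(\alpha_j^\top u+\beta_j)\,\alpha_{ji}^2\le-c_r<0,
$$

uniformly in $m$ and $a$. Within the cube, each line in direction $i$ thus meets $\{|\partial_iT_m|<t\}$ in length at most $2t/c_r$. Since $f$ is bounded on the cube, condition 3 follows by letting $t\to0$ and then $r\to\infty$.

### 7.3 Positivity on Most of the Population

Logistic propensities are not bounded below uniformly in $u$, so we first relax Assumption 2.

**Proposition 5.** *Under Assumption 1, suppose the causes are discrete with all $p_j(t\mid u)>0$. Suppose Assumption 2 holds for $u$ in a set $\mathcal U_0$ with $\eta=P(U\notin\mathcal U_0)\le1/2$. Then*

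$$
\bar\Delta\le3\eta+2\sqrt{\frac{k\,(k+4I(U;A))}{\varepsilon m}} .
$$

*Proof.* Primes refer to the model conditioned on $U\in\mathcal U_0$. The chain rule gives $(1-\eta)I'(U;A)\le I(U;A)$, so $I'(U;A)\le2I(U;A)$.

Let $Q$ be the law of $(S,X,U)$. Let $Q\pi$ be the law obtained by keeping $(S,X)$ and redrawing $U$ from $\pi_X$. Then $\bar\Delta=\mathrm{TV}(Q,Q\pi)$. Both $\mathrm{TV}(Q,Q')$ and $\mathrm{TV}(Q\pi,Q'\pi)$ are at most $\eta$. Put $h(x)=\pi_x(\mathcal U_0^c)=\mathrm{TV}(\pi_x,\pi_x')$. The triangle inequality gives

$$
\bar\Delta\le2\eta+\bar\Delta'+E'h(X)\le2\eta+\bar\Delta'+E'h(A)+\mathrm{TV}(P_X',P_A').
$$

Since $Eh(A)=\eta$, Jensen's inequality gives

$$
E'h(A)=\frac{E[h(A)(1-h(A))]}{1-\eta}\le\eta .
$$

Proposition 2, Pinsker's inequality and averaging over the blocks give $\mathrm{TV}(P_X',P_A')\le k/\sqrt{\varepsilon m}$. Finally, apply Theorem 2(a) to $\bar\Delta'$. ∎

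### 7.4 Separation of the Posteriors

**Proposition 6.** *Under Assumptions 1 and 3, there is a constant $C'$ such that, for all $m$, $k$ and $t>0$,*

$$
P(|\nabla T_m(U)|\ge t)-\bar\Delta\le\frac{C'}{t^2}\left(\frac{\sqrt{m\bar\Delta}}k+\frac1{\sqrt k}\right).
$$

*Proof.* Fix $S$ and $z$, and identify $\rho_z$ with its density. Define

$$
\psi=\nabla T_m,\qquad L(u)=\sum_{j\in S}\log p_j(a_j\mid u),\qquad R=\frac{d\pi_x}{d\rho_z}\propto e^L,
$$

and

$$
s(u)=\nabla\log\rho_z(u)=\nabla\log f(u)+\sum_{j\notin S}\nabla\log p_j(z_j\mid u).
$$

The functions $R$, $\nabla L$, $\psi$ and $\operatorname{div}\psi$ are bounded in $u$, and $s$ is $\rho_z$-integrable. So the continuously differentiable field $(\sqrt R-1)\rho_z\psi$ and its divergence are both integrable, and the divergence integrates to zero. Averaging this identity over $(S,Z)$ gives

$$
\tfrac12E\big[\sqrt R\,\psi\cdot\nabla L\big]=-E\big[(\sqrt R-1)(\psi\cdot s+\operatorname{div}\psi)\big]. \tag{9}
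$$

Here all functions are evaluated at $U$, and $S$ is independent of $(U,A)$.

We have $E(\sqrt R-1)^2\le E|R-1|=2\bar\Delta$. Given $U$, the scores $\nabla\log p_j(A_j\mid U)$ are independent with mean zero, so

$$
E|s|^2\le E|\nabla\log f(U)|^2+mC^2 .
$$

By Cauchy–Schwarz, the right side of (9) is at most a constant times $\sqrt{m\bar\Delta}$.

For fixed $u$, the vector $\nabla L$ is a sum of $k$ vectors sampled without replacement from a population with mean $\psi$ and norms at most $C$. Hence $E|\nabla L-k\psi|^2\le kC^2$. Since $ER=1$, replacing $\nabla L$ by $k\psi$ changes the expectation on the left of (9) by at most $C^2\sqrt k$. It follows that

$$
k\,E\big[\sqrt R\,|\psi|^2\big]\le C'\big(\sqrt{m\bar\Delta}+\sqrt k\big).
$$

Finally, $\sqrt R\ge1-(1-R)_+$ and $E(1-R)_+=\bar\Delta$. Therefore

$$
E\big[\sqrt R\,|\psi|^2\big]\ge t^2E\big[\sqrt R\,1\{|\psi|\ge t\}\big]\ge t^2\big(P(|\psi|\ge t)-\bar\Delta\big).
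$$

Combining the last two displays proves the proposition. ∎

### 7.5 Proof of Theorem 3

*Proof.* By Proposition 1, it suffices to prove each statement with $\bar\Delta$ in place of $Ew$.

For (a), let $[U]$ be $U$ rounded down to the grid of mesh $1/m$. Its entropy is at most $d\log m+O(1)$, because $E|U|<\infty$ implies that the integer part of $U$ has finite entropy. Replacing $U$ by $[U]$ changes the log likelihood of $A$ by at most $C\sqrt d$. By (3), with the roles of the variables exchanged, $I(U;A\mid[U])\le C\sqrt d$. Hence $I(U;A)=O(\log m)$.

On the ball $|u|\le r$, Assumption 2 holds with $\varepsilon=e^{-C(1+r)}$. If $k=o(\sqrt m)$, Proposition 5 gives $\limsup\bar\Delta\le3P(|U|>r)$ for all large $r$. Let $r\to\infty$.

For (b), use Assumption 3(3) to choose $t$ such that $P(|\nabla T_m(U)|\ge t)\ge1/2$ for all large $m$. If $\bar\Delta\to0$ along a subsequence, the right side of Proposition 6 tends to zero, while the left side has lower limit at least $1/2$. This is a contradiction.

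For (c), the right side of Proposition 6 tends to zero for each $t$. Thus $\liminf\bar\Delta\ge\liminf P(|\nabla T_m(U)|\ge t)$. Let $t\downarrow0$. ∎

## 8 DISCUSSION

### 8.1 Practical Implications

Accurate recovery of the confounder does not by itself justify a multi-cause analysis. The relevant comparison is between the remaining uncertainty about $U$ and the shift caused by treating imposed values as observations. In smooth models, the shift dominates once $k\gg\sqrt m$.

Below the threshold, adjusting for the untouched causes is nearly unbiased for most sets of causes, whatever the outcome model. Knowing the factor model exactly improves on this by at most a constant factor in the worst case, since the lower bound grants that knowledge. This extends the comparison of Grimmer et al. (2023) to unrestricted outcomes and growing interventions.

### 8.2 Sensitivity Analysis

For a particular intervention, $\Delta(S,a)$ depends only on the factor model. It can be evaluated before any outcomes are collected. Proposition 1 then gives a valid interval $F^{\mathrm{adj}}(D)\pm\Delta(S,a)$. Under (5), its length is within a factor $1/\tau$ of the sharp width.

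### 8.3 Limitations

The average over $S$ in Theorem 2(a) cannot be removed. For a prescribed $S$, a binary confounder that affects only those causes keeps $\Delta$ bounded away from zero as $m$ grows. For continuous causes, the bound also averages over the intervention values.

Our results concern identification. Estimating $F^{\mathrm{adj}}$ from a finite sample is a separate high-dimensional regression problem. We have not optimized the constants.

## References

Adams, J. and N. R. Hansen (2024). Substitute adjustment via recovery of latent variables. arXiv:2403.00202.

Allman, E. S., C. Matias, and J. A. Rhodes (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics* 37.

Assaad, S., S. Zeng, H. Pfister, F. Li, and L. Carin (2021). Hölder bounds for sensitivity analysis in causal reasoning. arXiv:2107.04661.

Cross, P. J. and C. F. Manski (2002). Regressions, short and long. *Econometrica* 70.

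D'Amour, A. (2019a). On multi-cause causal inference with unobserved confounding: Counterexamples, impossibility, and alternatives. *AISTATS*. arXiv:1902.10286.

D'Amour, A. (2019b). Comment: Reflections on the deconfounder. *Journal of the American Statistical Association* 114. arXiv:1910.08042.

Fan, Y., R. Sherman, and M. Shum (2014). Identifying treatment effects under data combination. *Econometrica* 82.

Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1.

Grimmer, J., D. Knox, and B. M. Stewart (2023). Naïve regression requires weaker assumptions than factor models to adjust for multiple cause confounding. *Journal of Machine Learning Research* 24. arXiv:2007.12702.

Ingster, Y. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics* 6.

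Kong, D., S. Yang, and L. Wang (2022). Identifiability of causal effects with multiple causes and a binary outcome. *Biometrika* 109.

Kontorovich, A. (2025). On the tensorization of the variational distance. *Electronic Communications in Probability* 30.

Miao, W., W. Hu, E. L. Ogburn, and X.-H. Zhou (2023). Identifying effects of multiple treatments in the presence of unmeasured confounding. *Journal of the American Statistical Association* 118.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications* 19.

Polyanskiy, Y. and Y. Wu (2017). Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*. Springer.

Ranganath, R. and A. Perotte (2018). Multiple causal inference with latent confounding. arXiv:1805.08273.

Saha, A., S. Bates, and D. Shah (2026). Causal inference with categorical unobserved confounder via mixture learning. arXiv:2605.19006.

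Wang, Y. and D. M. Blei (2019). The blessings of multiple causes. *Journal of the American Statistical Association* 114.

Zheng, J., A. D'Amour, and A. Franks (2021). Copula-based sensitivity analysis for multi-treatment causal inference with unobserved confounding. arXiv:2102.09412.
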